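# Strategyproof Facility Location on a Circle with a Guarantee for Every Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider locating one facility on a circle with mechanisms that are strategyproof in expectation. Known guarantees on the sum of distances hold on average over the mechanism's lottery, and we ask for a guarantee that holds for every location the lottery can produce. For $n\ge3$ agents, we show that every strategyproof mechanism that only selects reported locations, including PCD and Random Dictator, has worst-outcome ratio exactly $n-1$. We then construct a strategyproof mechanism whose every outcome costs at most $21$ times the optimum, for every $n$. Its lotteries may use unreported locations and need not have finite support.

## 1 Introduction

### 1.1 Setting

Each of $n$ agents reports a point on a circle, and a mechanism draws the location of a facility from a lottery that depends on the reports. An agent's cost is her distance from the facility, and the social cost is the sum of these distances. The mechanism is *strategyproof* if no agent can lower her expected cost by misreporting.

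The Proportional Circle Distance (PCD) mechanism selects each report with probability proportional to the arc facing it. Farjoun (2025) found its worst instance for five agents, and observed the same shape numerically for larger odd $n$: two equal clusters, and a lone agent antipodal to one of them. On such an instance PCD sometimes builds the facility at the lone agent. If the clusters are close together, this outcome costs almost $n-1$ times the optimum.

A facility is built only once, so a good average does not remove this risk. We ask whether the risk is necessary. *Can a strategyproof mechanism guarantee a constant approximation with probability one?* We call the ratio of the worst possible outcome to the optimum the *ex post ratio*.

### 1.2 Current Knowledge

On a line, the median is strategyproof and optimal, so the question does not arise. On a circle, Schummer and Vohra (2002) showed that deterministic onto strategyproof mechanisms are dictatorial, which gives ratio $n-1$.

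Randomization improves the *expected* ratio. Random Dictator (RD) achieves $2-2/n$ (Alon et al., 2009). Meir (2019) introduced PCD and proved it strategyproof for odd $n$, and Farjoun (2025) showed that its ratio for five agents is $7-4\sqrt2$. Rogowski and Dziubiński (2025) obtained $7/4$ for odd $n$ by mixing RD and PCD. Rogowski and Dziubiński (2026) place the optimum for three agents and finitely supported lotteries in $[1.0591,1.10747]$. They also report a bound of $3/2$ for all $n\geq3$, due to Chan, Lin and Wang.

RD, PCD and their mixtures are *peaks-only*: they always select a reported location. Meir (2019, Conjecture 5) conjectured that this restriction costs nothing for the expected ratio.

The closest work on risk is by Procaccia, Wajc and Zhang (2018), who trade approximation against variance on the line. Barak and Talgam-Cohen (2026) use "ex post" for the expected maximum cost, which is still an average over the lottery. We know of no earlier bound on the circle that holds for every outcome and is sublinear in $n$.

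### 1.3 Contribution and Method

We show that the answer depends on whether the facility may be placed at an unreported point. Every peaks-only strategyproof mechanism is as bad ex post as a dictator (Theorem 1). Without this restriction, ratio $21$ is achievable (Theorem 2). Thus the ex post analogue of Meir's conjecture fails by a factor linear in $n$. Table 1 compares the results.

| Mechanism | Expected ratio | Ex post ratio |
|---|---|---|
| Dictator | $n-1$ | $n-1$ |
| RD | $2-2/n$ | $n-1$ |
| PCD, odd $n$ | $7-4\sqrt2$ for $n=5$; tends to $2$ | $n-1$ |
| Any peaks-only strategyproof mechanism | | exactly $n-1$ * |
| Mechanism of Section 3.3 | $\le 21$ * | $\le21$ * |

*Table 1: Ratios on a circle for $n\ge3$. An asterisk marks a new result.*

We do not specify probabilities directly. We specify a potential function on the circle and read the lottery from its second derivative. The potential gives a valid lottery if it satisfies a convexity condition, and a strategyproof one if it is monotone in certain majority votes. Both properties survive pointwise maxima, so we can assemble the potential from pieces, each valid on part of the circle.

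Convex potentials are standard in mechanism design with payments (Rochet, 1987), and gluing by maxima is the idea of Perron's method in potential theory. Our votes between half circles are a form of voting by issues (Nehring and Puppe, 2007).

## 2 Preliminaries

We scale the circle to length $2$ and write $X=\mathbb R/2\mathbb Z$. The antipode of $t$ is $t+1$, and $d$ is the shortest-arc distance. Intervals of reals also denote the corresponding arcs.

An instance is $\mathbf x=(x_1,\dots,x_n)\in X^n$. We write
$$SC(\mathbf x,z)=\sum_i d(x_i,z),\qquad \mathrm{OPT}(\mathbf x)=\min_z SC(\mathbf x,z).$$
A mechanism $g$ maps instances to Borel probability measures on $X$. The cost of a lottery $h$ at a point $t$ is $c(t,h)=\mathbb E_{z\sim h}\,d(t,z)$. The mechanism is *strategyproof* if
$$c(x_i,g(\mathbf x))\le c(x_i,g(\mathbf x_{-i},x_i'))\quad\text{for all }\mathbf x,\ i,\ x_i'.$$
The *ex post ratio* of $g$ is the least $\rho$ such that $SC(\mathbf x,z)\le\rho\,\mathrm{OPT}(\mathbf x)$ for every $\mathbf x$ and every $z$ in the support of $g(\mathbf x)$.

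We use one standard fact (Lu et al., 2010). Under a strategyproof mechanism, a group of agents at a common location cannot lower their cost by a joint misreport. This follows by changing their reports one at a time.

## 3 Results

Our two main results are the following.

**Theorem 1.** *For $n\ge3$, every strategyproof peaks-only mechanism on the circle has ex post ratio exactly $n-1$.*

**Theorem 2.** *For every $n$ there is a strategyproof mechanism on the circle with ex post ratio at most $21$. On instances with $\mathrm{OPT}(\mathbf x)\le n/160$ (for a circle of length $2$), each of its outcomes costs at most $3\,\mathrm{OPT}(\mathbf x)$.*

Section 3.1 proves Theorem 1. Sections 3.2 and 3.3 construct the mechanism and prove that it is strategyproof. Section 3.4 locates its support, and Section 3.5 derives the ratios. Two technical lemmas are proved in the Appendix.

### 3.1 The Lone Agent

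*Proof of Theorem 1.* If $o$ is optimal, then
$$SC(\mathbf x,x_i)\le\sum_{j\ne i}\big(d(x_i,o)+d(o,x_j)\big)\le(n-1)\,\mathrm{OPT}(\mathbf x).$$
So the ratio is at most $n-1$. Suppose that it is $\rho<n-1$.

Consider instances with $n-1$ agents in $[0,\varepsilon]$ and a lone agent at $y\in Y=[\frac12,\frac32]$. Let $L=d(0,y)\ge\frac12$. The point $y$ costs at least $(n-1)(L-\varepsilon)$, while $\mathrm{OPT}\le L+(n-1)\varepsilon$. Hence we can fix $\varepsilon\in(0,\frac1{10})$ such that the lone agent is never selected on these instances.

Fix an agent $i$ and a set $B$ of other agents. Let $B$ report $b\in(0,\varepsilon]$, let $i$ report $y\in Y\cup\{0,b\}$, and let the rest report $0$. The lottery is supported on $\{0,b\}$. Denote the probability of $b$ by $q(y,b)$.

An agent at $y\in Y$ strictly prefers $b$ to $0$ if $y<1+b/2$, and strictly prefers $0$ if $y>1+b/2$. By strategyproofness for agent $i$, for $y\in Y$,
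$$q(y,b)=q(\tfrac12,b)\ge q(b,b)\ \text{ if } y<1+\tfrac b2,\qquad q(y,b)=q(\tfrac32,b)\le q(0,b)\ \text{ if } y>1+\tfrac b2 .$$

Now fix $y\in Y$. The cost at $b$ is $f(b)=b(1-q(y,b))$. The group $B$ cannot gain by reporting $b'$, so $f(b)\le f(b')+|b-b'|$. This also holds trivially if $B$ is empty. Hence $q(y,\cdot)$ is continuous.

Take $b_0=\varepsilon/2$ and $y_0=1+b_0/2$. Then $q(y_0,b)$ equals $q(\frac12,b)$ for $b>b_0$, and equals $q(\frac32,b)$ for $b<b_0$. By continuity $q(\frac12,b_0)=q(\frac32,b_0)$, and therefore $q(b_0,b_0)\le q(0,b_0)$.

This holds for every $i$ and $B$. So if the agents move one at a time from $0$ to $b_0$, the probability of $b_0$ never increases. But it starts at $0$ and ends at $1$, a contradiction. ∎

The proof shows what a better mechanism must do. An agent antipodal to a cluster has to be able to influence the outcome, and her influence has to change gradually as she moves. Lotteries over the two cluster locations cannot provide this.

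### 3.2 Lotteries from Potentials

A *potential* is a $2$-periodic function $V:\mathbb R\to\mathbb R$ such that $V(t)+t^2/2$ is convex.

**Lemma 3.** *If $V$ is a potential, then $h_V=\frac12(1+V'')$, with the derivative taken in the sense of distributions, is a probability measure on $X$. It gives no mass to an open arc on which $V(t)+t^2/2$ is affine. Moreover,*
$$c(t,h_V)=\tfrac12+V(t)-V(t+1).$$

*Proof.* Convexity says that $1+V''$ is a nonnegative measure. It vanishes wherever $V(t)+t^2/2$ is affine. By periodicity $V''$ has total mass $0$ on $X$, so $h_V$ has mass $1$.

The function $z\mapsto d(t,z)$ has average $\frac12$. Its second derivative consists of a mass $2$ at $t$ and a mass $-2$ at $t+1$. Integrating by parts twice gives the formula. ∎

For example, $V(t)=-\frac12(1-d(t,m))^2$ gives the point mass at $m$.

### 3.3 The Mechanism

**Votes.** Call $\theta\in X$ *generic* if neither $\theta$ nor $\theta+1$ is reported. A generic $\theta$ is *approved* if the half circle $(\theta-1,\theta)$ contains more than $n/2$ reports, or exactly $n/2$ reports including that of agent 1.

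Let $S$ be the closure of the set of approved points. It is a finite union of closed arcs of positive length. We have $S\cup(S+1)=X$, and $S\cap(S+1)$ is finite. The mechanism depends only on $S$.

For $t\in\mathbb R$, let
$$D=D_t=\{s\in\mathbb R:\ t-s\in S\}.$$
Points outside $D$ are called *holes*. Apart from a discrete set of values, $s$ is a hole exactly when $s+1\in D$. The set $D\cap(0,1)$ records the votes that go against an agent at $t$.

**Building blocks.** For $u\in[0,1]$, define
$$W(u)=-\int_{(0,u)\setminus D}s\,ds-\int_{(u,1)\setminus D}(1-s)\,ds .$$
The following identities are immediate, where $u\le u'$ in the first:
$$W(u')-W(u)=\int_{(u,u')\setminus D}(1-2s)\,ds, \tag{1}$$
$$W(u)=-\tfrac12+u(1-u)+\int_{(0,u)\cap D}s\,ds+\int_{(u,1)\cap D}(1-s)\,ds, \tag{2}$$
$$W(u)=-\tfrac12(1-u)^2-\int_{(u-1,u)\setminus D}s\,ds. \tag{3}$$
By (1), $W$ is nondecreasing on $[0,\frac12]$, nonincreasing on $[\frac12,1]$, and constant on intervals contained in $D$.

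Set $p=\frac1{20}$ and $\delta=\frac1{80}$. A triple of reals $y<u<v$ is *spaced* if both $u-y$ and $v-u$ lie in $[p,\frac18]$. For a spaced triple with $v\in[0,\frac12]$, define
$$C(y,u,v)=-\tfrac12(1-v)^2-\int_{(v-\frac12,\,v)\setminus D}k(s)\,ds+e(y),$$
where
$$k(s)=\begin{cases}s,& s\le u,\\[2pt] \min\Big\{1-s,\ s\,\dfrac{1-(v-s)}{v-s}\Big\},& u<s<v,\end{cases}\qquad e(y)=\begin{cases}-py\,\mathbf 1[y\notin D],& y\ge0,\\ -py\,\mathbf 1[y+1\in D],& y<0.\end{cases}$$
Note that $u$ and $y$ may be negative. Directly from the definition, on $(v-\frac12,v)$,
$$s\le k(s)\le1-s\ \text{ if } s>0,\qquad -1\le k(s)\le s\ \text{ if } s<0,\qquad k(s)=1-s\ \text{ if } s>u \text{ and } s\ge\tfrac v2. \tag{4}$$

**Candidates.** The *candidates at $t$* are the following numbers.

- Type O: $-\frac12$.
- Type A: $W(u)-\delta$, for $u\in D\cap(0,1)$.
- Type B: $W(u)$, for a spaced triple with $y,v\in D\cap(0,1)$.
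- Type C: $C(y,u,v)$, for a spaced triple with $v\in D\cap(0,\frac12)$.
- Type C′: the candidates of type C computed from $1-D$ in place of $D$.

**Let $V(t)$ be the supremum of the candidates at $t$. The mechanism $g$ outputs $h_V$.**

Informally, type B determines the potential far from the majority, and types C and C′ take over near it. Type A is a fallback for scattered votes. The markdown $\delta$ keeps it from moving probability far from a concentrated majority.

The construction is symmetric under reflection. Replacing $(S,t)$ by $(-(S+1),-t)$ replaces $D$ by $1-D$ and $W(u)$ by $W(1-u)$. This preserves types O, A and B, and exchanges C with C′.

As $t$ moves, the parameters of a candidate may reach the boundary of their range. Call a candidate *degenerate* if it is obtained only by replacing $(0,1)$ and $(0,\frac12)$ in the list with their closures. The next lemma says that another candidate is always ready to take over.

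**Lemma 4.** *Every degenerate candidate at $t$ is at most some candidate at $t$. The same holds for $W(0)$ and $W(1)$.*

*Proof sketch.* The main case is a candidate $W(u)$ with $u$ near $0$. If $D$ has no points well beyond $u$, type C takes over. Otherwise there are either many holes just after $u$, and type A takes over, or few, and type B does. The full proof is in the Appendix. ∎

We also need upper bounds on type C.

**Lemma 5.** *Let $C(y,u,v)$ be a candidate of type C.*

1. *If $v\ge\frac14$ or $D\cap(\frac34,1)=\emptyset$, then $C(y,u,v)\le W(v)$.*
2. *If $[v+\frac1{10},v+\frac25]\subseteq D$, then $C(y,u,v)\le W(v)-\delta$.*

**Theorem 6.** *For every instance, $V$ is a potential. The mechanism $g$ is strategyproof.*

*Proof.* Clearly $V$ is bounded and $2$-periodic.

*Step 1: $V$ is upper semicontinuous, and the supremum is attained.* Let $t_j\to t$, and choose a candidate at each $t_j$. Pass to a subsequence on which the type is constant and the parameters converge. Since $S$ is closed, the limit parameters define a possibly degenerate candidate at $t$.

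The integrals converge by dominated convergence, as $|k|\le1$. The term $e$ is upper semicontinuous in $(t,y)$. Indeed, for $y>0$ it is negative only on the open set where $t-y\notin S$. For $y<0$ it is positive only on the closed set where $t-y-1\in S$. It tends to $0$ as $y\to0$.

By Lemma 4, some candidate at $t$ is therefore at least the upper limit of the values along the subsequence. This proves semicontinuity. Taking $t_j=t$ shows that the supremum is attained.

*Step 2: each candidate extends convexly.* Take a candidate at $t$. Vary $t$ slightly while keeping the circle points $t-y$, $t-u$, $t-v$ fixed. It remains a candidate, because its parameter ranges are open. We claim that its value plus $t^2/2$ is convex in $t$.

For type O this is clear. For types A and B it is affine by (3), since the integral runs over a fixed set of circle points $t-s$.

For type C, the term $-\frac12(1-v)^2+t^2/2$ is affine. For a fixed circle point $t-s$, the differences $v-s$ and $u-s$ are constant. So $k(s)$ is affine in $t$, or a minimum of two affine functions, and $-k(s)$ is convex. Finally, $e$ has slope $-p\,\mathbf 1[t-y-1\in S]$ for $y<0$ and slope $-p\,\mathbf 1[t-y\notin S]$ for $y>0$. The first slope is at most the second because $S\cup(S+1)=X$, so $e$ is convex. Type C′ follows by reflection.

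*Step 3: $G(t)=V(t)+t^2/2$ is convex.* By Steps 1 and 2, near every point $G$ has a convex minorant that touches it at that point. Suppose $G$ rises above one of its chords. By semicontinuity, $G$ minus the chord attains a positive maximum on the chord's interval. Let $t$ be the largest maximizer. The minorant at $t$, minus the chord, is convex and has a local maximum at $t$, so it is locally constant. Points slightly larger than $t$ are then maximizers too, a contradiction.

*Step 4: incentives.* The value $V(t)$ depends only on $D_t\cap(0,1)$, and it is nondecreasing in this set. Enlarging the set removes no candidate and does not decrease $W$ or $e$. It also removes holes in $(0,v)$, where $k\ge0$, and adds holes in $(v-\frac12,0)$, where $k\le0$. So it does not decrease $C$.

An agent who reports $t$ votes against every generic $\theta\in(t-1,t)$, and for every generic $\theta\in(t,t+1)$. Among all her reports, $t$ therefore makes $D_t\cap(0,1)$ smallest and $D_{t+1}\cap(0,1)$ largest. It minimizes $V(t)$ and maximizes $V(t+1)$, so by Lemma 3 it minimizes $c(t,h_V)$. ∎

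### 3.4 Instances with a Long Approved Arc

When the agents are concentrated, $S$ contains almost a full half circle. We show that the lottery then stays close to the short arc on which the votes may be mixed.

**Theorem 7.** *Suppose that $[b,a+1]\subseteq S$, where $w=b-a\in[0,\frac1{10}]$. Let $\xi=w$ if $w\le\delta$, and $\xi=\min\{10w,\frac12\}$ otherwise. Then $h_V$ is supported on $[a-\xi,b+\xi]$.*

*Proof.* For $t\in(b,a+2)$, let $Q(t)=W(u)$, where $u\in[0,1]$ is any number with $t-u\in[b,a+1]$. These numbers form an interval contained in $D$, so $Q$ is well defined by (1). By (3), $Q(t)+t^2/2$ is locally affine, hence affine. By Lemma 3 it suffices to prove that $V=Q$ on $(b+\xi,a+2-\xi)$.

By reflection, we may assume that $t$ lies in the first half of this interval. Then $\ell=t-b$ satisfies $\xi<\ell\le1-w/2$. Since $S$ contains $[b,a+1]$, it misses $(b-1,a)$. Thus
$$[\ell+w-1,\ \ell]\subseteq D,\qquad D\cap(0,1)\subseteq(0,\ell+w],\qquad \ell+w-1\le\tfrac1{20}. \tag{5}$$
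Also $Q(t)=W(u)$ for every $u\in[0,1]$ in the first interval of (5).

*Lower bound.* If $\ell+w\le1$, then $Q(t)=W(0)\le V(t)$ by Lemma 4. Otherwise $\ell>\frac9{10}$, and the triple $(\frac12-p,\frac12,\frac12+p)$ gives a candidate of type B equal to $Q(t)$.

*Upper bound.* Type O is at most $Q(t)$ by (2).

For a candidate of type C′ we have $1-v\in D\cap(0,1)$, so $v\ge1-\ell-w$. By (5),
$$1-D\supseteq[1-\ell,\ 2-\ell-w]\supseteq[v+\tfrac1{10},\ v+\tfrac25].$$
Applying Lemma 5(2) to $1-D$ bounds this candidate by $W(1-v)-\delta$, which is of type A. It remains to bound types A, B and C.

*Case 1: $\ell\ge\frac12$.* Here $Q(t)=W(\frac12)=\max W$, which bounds types A and B.

For type C, suppose that Lemma 5(1) does not apply. Then $v<\frac14$ and $\ell+w>\frac34$. So $D$ contains $[\frac1{20},\frac{13}{20}]$, and Lemma 5(2) applies. Either way the candidate is at most $W(v)\le Q(t)$.

*Case 2: $\ell<\frac12$.* Since $\xi<\ell$, we have
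$$w<p,\qquad w\le\ell,\qquad w(1-2\ell)\le\delta.$$
This is clear if $w\le\delta$. Otherwise $\ell>10w$, and we use $w(1-20w)\le\frac1{80}$. Moreover, $W=Q(t)$ on $[0,\ell]$.

For type A we have $u\le\ell+w$. By (1), $W(u)\le Q(t)+w(1-2\ell)\le Q(t)+\delta$.

For type B we have $u\le v-p\le\ell+w-p<\ell$, so $W(u)=Q(t)$.

For type C with $v\le\ell$, Lemma 5(1) gives the bound $W(v)=Q(t)$, because $D$ misses $(\frac34,1)$.

Finally, consider type C with $\ell<v\le\ell+w$. By (5), $D$ misses $(v+\frac12,1)$. Hence the holes in $(v-\frac12,0)$ have measure zero, and $e(y)\le0$. Each hole $s\in(0,v)$ satisfies $s>\ell\ge v-w>u$ and $s\ge v/2$, so $k(s)=1-s$ by (4). Therefore
$$C(y,u,v)\le-\tfrac12(1-v)^2-\int_{(0,v)\setminus D}(1-s)\,ds\le W(0)=Q(t).\qquad ∎$$

### 3.5 Main Result

*Proof of Theorem 2.* Strategyproofness is Theorem 6. Write $F(z)=SC(\mathbf x,z)/n$. Choose coordinates so that $0$ is optimal, and let $\varphi=F(0)$. Since $F\le1$, we may assume that $\varphi<\frac1{21}$.

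Let $b$ be the largest $r\in(0,\frac12]$ such that $[r,r+1]$ contains at least $n/2$ reports, with $b=0$ if there is none. Define $-a\ge0$ in the same way, using the arcs $[-r-1,-r]$.

For generic $\theta\in(b,a+1)$, the half circle $(\theta,\theta+1)$ contains fewer than $n/2$ reports. This follows from the choice of $b$ if $\theta\le\frac12$, and from the choice of $a$, with $r=1-\theta$, otherwise. Hence $[b,a+1]\subseteq S$.

Reports in $[b,b+1]$ are at distance at least $b$ from $0$. So $b\le2\varphi<\frac1{10}$, and likewise $|a|<\frac1{10}$. Let $w=b-a$, and let $\beta$ be the fraction of reports in $I^*=[a+1,b+1]$.

Apart from possibly the point $0$, the half circles $[b,b+1]$ and $[a-1,a]$ overlap only in $I^*$. Points of $I^*$ are at distance at least $\frac9{10}>w+\frac12$ from $0$. Thus every agent satisfies
$$d(0,x_i)\ge b\,\mathbf 1\big[x_i\in[b,b+1]\big]+|a|\,\mathbf 1\big[x_i\in[a-1,a]\big]+\tfrac12\,\mathbf 1[x_i\in I^*].$$
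Averaging over the agents gives
$$w+\beta\le2\varphi. \tag{6}$$
In particular $w<\frac1{10}$, so Theorem 7 applies.

For generic $\theta\in(0,b)$ we have $[b,b+1]\subseteq(\theta,\theta+1)\cup I^*$. So $(\theta,\theta+1)$ contains at least a fraction $\frac12-\beta$ of the reports, and $F'(\theta)\le2\beta$. Symmetrically, $F'\ge-2\beta$ at generic points of $(a,0)$. Hence $F\le\varphi+2\beta w$ on $[a,b]$.

The function $F$ is $1$-Lipschitz. By Theorem 7 and (6), every $z$ in the support satisfies
$$F(z)\le\varphi+2\beta w+\xi\le\varphi+10(\beta+w)\le21\varphi .$$
If $\varphi\le\frac1{160}$, then $w\le\delta$ and $\xi=w$, so $F(z)\le\varphi+\beta+w\le3\varphi$. ∎

### 3.6 Beyond the Social Cost

Under a peaks-only strategyproof mechanism, the proof of Theorem 1 shows that a single agent can sometimes pull the facility far from all the others. Under $g$, no minority can pull it far from a concentrated majority.

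**Corollary 8.** *If more than $n/2$ reports lie within distance $r$ of a point $o$, then every outcome of $g$ lies within distance $21r$ of $o$. Consequently, every outcome of $g$ is a $43$-approximation simultaneously for all symmetric monotone norms of the vector of agents' costs.*

*Proof.* We may assume that $r<\frac1{21}$. Then $[o+r,o-r+1]\subseteq S$. Theorem 7, with $w=2r$, gives the first claim.

For the second, let $o$ be optimal for the norm, with cost vector $\mathbf c$. Let $r$ be the $(\lfloor n/2\rfloor+1)$-th smallest entry of $\mathbf c$. At least $n/2$ entries are at least $r$, so $\|r\mathbf 1\|\le2\|\mathbf c\|$. The cost vector of any outcome is entrywise at most $\mathbf c+21r\mathbf 1$, so its norm is at most $43\|\mathbf c\|$. ∎

## 4 Discussion

The lone agent in the worst instances of PCD reflects a limit of all peaks-only strategyproof mechanisms: each of them sometimes selects a distant outlier. Allowing unreported locations reduces the ex post ratio from $n-1$ to a constant. Our mechanism is anonymous for odd $n$. For even $n$ it can be made anonymous by choosing the tie-breaking agent uniformly at random.

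We do not improve the known expected ratios, and the bound $21$ beats $n-1$ only when $n\ge23$. We have no reason to believe that $21$ is optimal. For unrestricted mechanisms, we know no ex post lower bound beyond those inherited from the expected ratio.

Three questions remain open. What is the optimal ex post ratio on the circle? Can a constant ex post ratio be combined with an expected ratio of $3/2$? Does every fixed network admit an ex post ratio independent of $n$?

## A Appendix

Throughout, $t$ is fixed. For $v\in[0,\frac12]$, let
$$R(v)=\int_{(v,\,v+\frac12)\cap D}(1-s)\,ds\ \ge0 .$$
Up to a null set, shifting $(v+\frac12,1)\cap D$ by $-1$ gives the holes in $(v-\frac12,0)$. Hence, for $0\le u\le v$,
$$W(u)=-\tfrac12(1-v)^2-\int_{(u,v)\setminus D}(1-s)\,ds-\int_{(v-\frac12,\,u)\setminus D}s\,ds+R(v). \tag{7}$$

We first isolate the main case of Lemma 4.

**Lemma 9.** *Suppose that either*

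- *(i) $u\in[p,\frac18]$ and $D$ meets $[u+p,u+\frac18]$, or*
- *(ii) $u=0$ and $D$ meets $(0,\frac12)$.*

*Then some candidate is at least $W(u)$.*

*Proof.* Let $\mu=u+\frac18\le\frac14$.

*Case 1: $D$ meets $[\mu,\mu+\frac12]$.* Let $\sigma$ be its first point there. Since $\sigma\le1-\mu$, (1) gives
$$W(\sigma)-W(\mu)=(\sigma-\mu)(1-\sigma-\mu)\ge0.$$

Suppose the holes in $(u,\mu)$ have measure at least $2\delta$. Since $1-2s\ge\frac12$ there, $W(\mu)\ge W(u)+\delta$. The type A candidate at $\sigma$ is then at least $W(u)$.

Otherwise $D\cap(u,\mu)$ has measure greater than $\frac18-2\delta=2p$. It therefore contains points $y<v$ with $2p\le v-y\le\frac18$. Together with their midpoint $u'$, they form a spaced triple. The resulting type B candidate is $W(u')$, which is at least $W(u)$ because $u<u'<\frac12$.

*Case 2: $D$ misses $[\mu,\mu+\frac12]$.* Let $v=\max(D\cap[0,\mu])$. Under either hypothesis, $0<v<\mu$ and $R(v)=0$.

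Under (i), take the spaced triple $(0,u,v)$. Under (ii), take $(v-\frac18-p,\ v-\frac18,\ v)$. In both cases $e\ge0$. By (4) and the definition of $k$, we have $k(s)\le1-s$ on $(u,v)$ and $k(s)\le s$ on $(v-\frac12,u)$. Comparing with (7), this type C candidate is at least $W(u)$. ∎

**Lemma 4 (restated).** *Every degenerate candidate at $t$ is at most some candidate at $t$. The same holds for $W(0)$ and $W(1)$.*

*Proof.* *The values $W(0)$ and $W(1)$.* By reflection, assume that $W(0)\ge W(1)$. If $D$ meets $(0,\frac12)$, apply Lemma 9(ii). Otherwise, by (2), the inequality
$$W(0)-W(1)=\int_{(0,1)\cap D}(1-2s)\,ds\ge0$$
forces $D\cap(0,1)$ to be null. Then $W(0)=-\frac12$, which is of type O. This also handles degenerate candidates of type A.

*Type B.* By reflection, assume that $y=0$. Then $u\in[p,\frac18]$ and $v\in D\cap[u+p,u+\frac18]$, so Lemma 9(i) applies.

*Type C with $v=\frac12$.* Here $u\ge\frac38$ and $y\ge\frac14$. By (4), $k(s)=1-s$ on $(u,v)$. By (7), $C(y,u,v)\le W(u)+e(y)$.

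If $y\in D$, this is the type B candidate of the same triple. Otherwise $e(y)\le-p/4=-\delta$. The value is then at most $W(\frac12)-\delta$, which is of type A since $\frac12\in D$.

*Type C with $v=0$.* Write $\eta=-u$ and $\zeta=-y$, so that $\eta\le\frac18$ and $\eta+p\le\zeta\le\frac14$. Let $E=\{r\in(0,\frac12):1-r\in D\}$. Substituting $s=-r$ gives
$$C(y,u,0)=-\tfrac12+\int_{E\cap(0,\eta)}(1-r)\,dr+\int_{E\cap(\eta,\frac12)}r\,dr+p\zeta\,\mathbf 1[1-\zeta\in D].$$

If $1-\zeta\notin D$, this is at most $-\frac12+\int_E(1-r)\,dr$. By (2) that is at most $W(1)$, which we have already handled.

If $1-\zeta\in D$, then the last display and (2) give, respectively,
$$C(y,u,0)\le-\tfrac12+\int_E r\,dr+\eta(1-\eta)+p\zeta,\qquad W(1-\zeta)\ge-\tfrac12+\int_E r\,dr+\zeta(1-\zeta).$$
Therefore
$$W(1-\zeta)-C(y,u,0)\ge(\zeta-\eta)(1-\zeta-\eta)-p\zeta\ge\tfrac1{20}\cdot\tfrac58-\tfrac1{80}=\tfrac3{160}>\delta .$$
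So the type A candidate at $1-\zeta$ is larger.

Type C′ follows by reflection. ∎

**Lemma 5 (restated).** *Let $C(y,u,v)$ be a candidate of type C. If $v\ge\frac14$ or $D\cap(\frac34,1)=\emptyset$, it is at most $W(v)$. If $[v+\frac1{10},v+\frac25]\subseteq D$, it is at most $W(v)-\delta$.*

*Proof.* Applying (7) with $u=v$ gives
$$C(y,u,v)=W(v)-R(v)+Z,\qquad\text{where}\quad Z=\int_{(v-\frac12,\,v)\setminus D}(s-k(s))\,ds+e(y).$$
By (4) and the definition of $k$, the integrand can be positive only on $(u,0)$, and it is at most $1$ there. The term $e(y)$ can be positive only if $y<0$ and $y+1\in D$. Since $u>-\frac18$ and $y>-\frac14$, we always have $Z\le\frac18+\frac1{80}$.

If $v\ge\frac14$, then $u>y\ge0$, so $Z\le0$. If $D$ misses $(\frac34,1)$, then the holes in $(-\frac14,0)$ are null and $e(y)\le0$, so again $Z\le0$. This proves the first claim.

Under the hypothesis of the second claim, $R(v)\ge\frac3{10}(\frac34-v)$. If $v<\frac14$, then
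$$R(v)\ge\tfrac3{20}=\tfrac18+\tfrac1{80}+\delta\ge Z+\delta.$$
If $v\ge\frac14$, then $Z\le0$ and $R(v)\ge\frac3{40}>\delta$. In both cases $C(y,u,v)\le W(v)-\delta$. ∎
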